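# A Polynomial Algorithm for Maximum Weight Cycle Covers without Balanced Squares

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Approximation algorithms for Max TSP usually start from a maximum weight cycle cover and lose weight on its short cycles. Paluch, Mucha and Madry [PMM] therefore attach gadgets to the short cycles of one such cover. Their gadget for a *square* (a 4-cycle) is not exact: its error is half the difference between the weights of the two pairs of opposite edges. Call a square **balanced** if this difference is zero. We ask whether all balanced squares of a graph can be excluded at once, without error, however they overlap.

**Related work.** Excluding short cycles goes back to Cornuéjols and Pulleyblank [CP]. A *2-matching* is an edge set of maximum degree two. Finding a heaviest square-free 2-matching is NP-hard even in bipartite graphs [Kir], so the weights must be restricted. The standard restriction is that every square is balanced, or equivalently that the weights are vertex-induced on every square. Under it, polynomial algorithms are known for bipartite graphs [Mak, Tak] and subcubic graphs [BK].

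In general graphs less is known even without weights. There is an exact algorithm for edge-disjoint forbidden squares [IKT] and a PTAS [NT]. Mömke [Möm] recently solved the weighted problem for triangles.

**Our results.**

**Theorem 1.** *Given any simple graph with rational edge weights, we can find in polynomial time a maximum weight cycle cover without balanced squares, or report that there is none. The same holds for 2-matchings. In particular, a maximum weight square-free 2-matching can be found in polynomial time in every graph whose weights are vertex-induced on every square.*

Triangles and unbalanced squares remain allowed, and we claim no new ratio for Max TSP. The degree of the polynomial is large.

A **packing** is a set of vertex-disjoint cycles. It **misses** the vertices it does not cover, and it is **good** if it has no balanced square. The main work is to prove the following.

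**Theorem 2.** *There are a constant $C$ and a polynomial algorithm with the following property. Suppose we are given $\lambda$, $\delta>0$ and, for every vertex $v$, a good packing $X_v$ of weight at least $\lambda-\delta$ that misses $v$. If some good packing weighs more than $\lambda+n^C\delta$, the algorithm finds a good packing of weight more than $\lambda+\delta$.*

The *witnesses* $X_v$ force the heavy squares into a few shapes that matching gadgets can handle. Prices for deleting vertices appear in Mömke's analysis. Here they drive the algorithm. Our exchange lemma is an analogue of the decompositions for triangles in [Pal, KN]. Its proof uses the "disabling" of squares from [PMM] and a rotation as in [KST, NT].

We use the ellipsoid method [GLS] and the theorem of Edmonds and Johnson [EJ]: an integer program with bounded variables and equality constraints is solvable in polynomial time if each column has $\ell_1$-norm at most 2. We call such a program a *matching system*.

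## 2 Upper bound

We derive Theorem 1 from Theorem 2.

For 2-matchings, take two copies of the graph. Join each vertex $v$ to its copy $v'$ by two gadgets of weight zero, each a triangle $abc$ with edges $va$ and $bv'$. No new square arises, and cycle covers correspond to pairs of 2-matchings with equal degrees.

For cycle covers, assume integer weights and $n\ge6$. Complete the graph, giving the $i$-th new edge weight $-4^iL$ with $L$ large. No new square is balanced, and new edges are used only if unavoidable. Let $W$ bound all weights in absolute value.

Let $\varepsilon=1/(2n)$ and let $m(P)$ be the indicator vector of the vertices missed by $P$. For $t\in\mathbb R^V$ put
$$\varphi_t(P)=w(P)+t\cdot(m(P)-\varepsilon\mathbf 1).$$
Up to a constant, this is the weight of $P$ under $w(uv)-(t_u+t_v)/2$. These weights have the same balanced squares as $w$.

We keep a pool of good packings. Initially it holds the empty packing and Hamiltonian cycles on $V$ and on each $V-v$. Then $\max_{\rm pool}\varphi_t\ge\varepsilon\|t\|_\infty-nW$, so all level sets are bounded. We also keep a number $U$ and a point at which all good packings have $\varphi_t\le U$. Initially these are $nW$ and $0$.

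At the start of a round let $\ell=\min_t\max_{\rm pool}\varphi_t$. By LP duality, some distribution on the pool misses each vertex with probability $\varepsilon$ and has $\mathbb E\varphi_t=\ell$ for all $t$. It produces a cycle cover with probability at least $1/2$. If $U-\ell<1/2$, some cover in the pool therefore weighs more than $U-1$, and it is optimal.

Otherwise round $(U-\ell)/(8n^{C+1})$ down to a power $\xi$ of two. Use the ellipsoid method to look for $t$ with $\max_{\rm pool}\varphi_t\le\ell+\xi$. At such a $t$, the distribution shows that every vertex is missed by a packing with $\varphi_t\ge\ell+\xi-\xi/\varepsilon$. So Theorem 2 applies at level $\ell+\xi$ with $\delta=\xi/\varepsilon$.

If it returns a packing, add it to the pool, where it cuts off $t$. If not, $U$ drops to $(U+\ell)/2$ and the round ends. If neither event ends the round within polynomially many steps, the level set contains no ball of radius $\xi/(2n)$, so $\ell$ has risen by at least $\xi/2$. Each round thus shrinks $U-\ell$ by a factor $1-n^{-O(1)}$. ∎

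## 3 Exchanging edges

The rest of the paper proves Theorem 2. The **gain** of an edge set is its weight minus $\lambda$. The algorithm forms the polynomially many packings used below and stops if a good one has gain above $\delta$. Every contradiction below is such a stop.

We write $\lesssim$ and $\approx$ for relations that hold up to $n^c\delta$, with $c$ an absolute constant. A packing is **tight** if its gain is $\approx0$. Fix $\eta=n^{c_0}\delta$, with $c_0$ larger than all these exponents, and $\theta=100\eta$.

**Fact 1.** *If two squares of a $K_{2,3}$ or $K_4$ are balanced, so is the third, and we call the subgraph balanced. On a balanced square, $K_{2,k}$ or $K_4$ we can write $w(ij)=\alpha_i+\alpha_j$.*

A **family** $\mathcal F$ is a set of balanced squares that contains, with each member, all balanced squares on the same vertices. A **switch** replaces two opposite edges of a balanced square by the other two, which preserves weight. Given 2-matchings $X,Y$, give each vertex $v$ exactly $|d_X(v)-d_Y(v)|$ **ends**.

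**Lemma 1.** *Let $X,Y$ be $\mathcal F$-free 2-matchings. We can compute a set $\Gamma$ of **links** and numbers $g(\gamma)$ with $g(\Gamma)=w(Y)-w(X)$. The links partition the ends into pairs, and some links may be empty. For every $F\subseteq\Gamma$ we can compute an $\mathcal F$-free 2-matching $X_F\subseteq X\cup Y$ of weight $w(X)+g(F)$. Its degrees are those of $X$, moved one unit towards $Y$ for each end in $F$. If $X_F$ and $X_{\Gamma\setminus F}$ have squares on the same vertex set, so do $X$ and $Y$.*

The proof is in the Appendix. To **flip** $F$ is to form the two **pieces** $X_F$ and $X_{\Gamma\setminus F}$. The links form paths and cycles, called **threads**. Cutting threads at chosen vertices gives **arcs**.

We often finish a piece by adding a path between its two odd vertices, through vertices that it misses. If the path has at least four edges, no square arises. The same is true for three edges unless the piece contains the edge joining the two odd vertices.

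**Lemma 2.** *Let balanced squares $Q,Q'$ share exactly one edge $e$. Let $A$ and $E$ be $\mathcal F$-free packings missing $V(Q)$ and $V(Q')$, respectively. We can find $\mathcal F$-free packings of one of three kinds:*

*(a) one packing of weight $w(A)+w(Q)$ or $w(E)+w(Q')$;*

*(b) two packings of total weight $T=w(A)+w(Q)+w(E)+w(Q')$;*

*(c) two packings of total weight $T-2w(e)$, one of which misses both ends of $e$ and has no edge inside $V(Q)$.*

*Proof.* Let $Q=1234$ and $e=12$, and apply Lemma 1 to $A,E$.

Suppose that $Q'=124x$. If $3$ and $x$ lie on one thread, flip an arc between them and add $x4123$ and $x1243$ to the pieces. Otherwise make one piece miss both vertices. Add the pentagon $1234x$ to it and the triangle $124$ to the other piece. Both cases give (b).

Up to symmetry, the remaining case is $Q'=12yx$ with $x,y\notin Q$. If $xy\in A$ or $34\in E$, add $Q$ or $Q'$ and switch, which gives (a). Otherwise cut the threads at $3,4,x,y$.

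- If no arc joins $\{3,4\}$ to $\{x,y\}$, make one piece miss all six vertices and add the hexagon. This gives (c).
- If there is an arc $(x,4)$, flip it and add $x1234$ and $xy214$. An arc $(y,3)$ is symmetric.
- If there are arcs $(x,3)$ and $(y,4)$, flip both. Finish each piece with $\{x14,\,y23\}$ or $\{x12y,\,34\}$, whichever forms a single cycle.
- Otherwise, up to symmetry, one thread consists of two arcs $(x,3)$, and $y,4$ lie on different threads or on none. Flip one such arc, make one piece miss $y$ and $4$, and add $xy2143$ and $x123$.

The last three cases give (b). ∎

We say that $Q'\in\mathcal F$ can be **opened with error $\rho$** if the following is possible for every subfamily $\mathcal F'\subseteq\mathcal F$ and every $\mathcal F'$-free packing $E$ missing $V(Q')$. We produce $O(1)$ $\mathcal F'$-free packings of total gain at least ${\rm gain}(E)+w(Q')-\rho$, or else an $\mathcal F$-free packing of gain at least $\eta/2$. We may use flips against $\mathcal F$-free 2-matchings, and switches and additions that create no balanced square.

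**Lemma 3.** *If every square of $\mathcal F$ in a packing $Z$ can be opened with error $\rho$, and ${\rm gain}(Z)>n\rho$, we can find an $\mathcal F$-free packing of gain at least $\min\{\eta/2,\ ({\rm gain}(Z)-n\rho)/O(n)\}$.*

*Proof.* Open one square, letting $\mathcal F'$ allow just the vertex sets of the others. By Lemma 1, each of the others survives in at most one piece. So at most $n$ openings suffice, and they leave $O(n)$ packings. ∎

## 4 Eliminating squares

**Lemma 4.** *Let $w(as)\ge\eta/2$, and let tight good packings $X$ and $Y$ miss $s$ and $a$, respectively. We can find one of the following:*

*(i) a tight good packing missing both $a$ and $s$;*

*(ii) a balanced square $Q=azbs$ that lies in no balanced $K_4$, with $azb\subseteq X$ and $sbz\subseteq Y$, together with good 2-matchings $A,B\subseteq(X\cup Y)\setminus Q$. Here $A$ is a packing missing $V(Q)$, the odd vertices of $B$ are $V(Q)$, and*
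$$w(A)+w(B)=w(X)+w(Y)-w(azb)-w(sbz),\qquad {\rm gain}(A)+w(Q)\gtrsim2w(as);$$

*(iii) a balanced $K_4$ containing $a,s$, in which $X$ and $Y$ contain the triangles avoiding $s$ and $a$, respectively.*

*In (ii) and (iii), every edge of the subgraph weighs $\gtrsim w(as)$.*

*Proof.* If $a$ and $s$ are not on one thread, a flip gives (i). Otherwise flip an arc between them. Adding $as$ to both pieces would gain $2w(as)$, so it closes a balanced square $Q=azbs$. We have $az\in X$ and $sb\in Y$, and by symmetry we may assume $zb\in X$.

Suppose first that $V(Q)$ spans a balanced $K_4$ and $Y$ has two edges in it. If the cycle of $X$ through $a$ is not a triangle, inserting $s$ shows $\alpha_s\lesssim0$. If it is a triangle, replacing a vertex by $s$ shows $\alpha_s\lesssim\alpha_a,\alpha_z,\alpha_b$. The same holds for $Y$ with $a$ and $s$ interchanged. Since $\alpha_a+\alpha_s\ge\eta/2$, both cycles are triangles and (iii) follows. From now on we exclude this case.

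*Case 1: $Y$ misses $z$.* Replace $z$ by $s$ in $X$, and $sb$ by $sazb$ in $Y$. The results are good by Fact 1, and together they gain $2w(as)$.

*Case 2: $Y$ covers $z$ and $zb\notin Y$.* Apply Lemma 1 to $X-azb$ and $Y-sb$. One thread is a path from $a$ to $s$.

If it contains $z$, flip the arc $(a,z)$. Add $zasb$ to the first piece. Add to the second the perfect matching of $Q$ that forms a single cycle. This cycle is not a balanced square, because the $K_4$ case is excluded.

If it does not contain $z$, flip the thread of $z$ and add $asb$ and $sazb$.

Either way we gain $2w(as)$, unless $asb$ closes a balanced square $asbc$. In that event $ac\in X$, and Fact 1 gives $cb\in Y\setminus X$. Now apply Lemma 1 to $X-cazb$ and $Y-sbc$, where one thread is a path from $s$ to $b$.

- If it avoids $z$, flip the thread of $z$ and add $casb$ and $sazbc$.
- Otherwise flip the arc $(z,s)$ and add $casbz$ to the second piece. In the first piece, join $b$ to one of $c,z,s$ and $a$ to the other two, so that a single cycle forms.

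Again we gain $2w(as)$. So Cases 1 and 2 are contradictory.

*Case 3: $zb\in Y$.* Apply Lemma 1 to $X-azb$ and $Y-sbz$, and flip the path thread at $a$. If it ends at $z$ or $s$, finishing both pieces with 3-edge paths of $Q$ gains $2w(as)$. So it ends at $b$, and the pieces are $A$ and $B$.

A perfect matching of $Q$ finishes $B$, so ${\rm gain}(B)\lesssim-w(Q)/2$. This gives the bound on $A$. Replacing $z$ by $s$ in $X$, or $b$ by $a$ in $Y$, shows $\alpha_s\lesssim\alpha_z$ and $\alpha_a\lesssim\alpha_b$. ∎

**Lemma 5.** *We can divide the edges of weight at least $\eta$ into two kinds. A **free** edge $e$ comes with a tight good packing $X_e$ missing both its ends. The other edges lie in **twisted** subgraphs, which are squares as in (ii) or $K_4$'s as in (iii). Twisted subgraphs are edge-disjoint and contain no free edge. The edges of each have weights $\approx\sigma$ for some $\sigma\gtrsim\eta$. Every $X_v$ or $X_e$ that misses a vertex of a twisted subgraph contains the path, or the triangle, on its other three vertices.*

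*Proof.* Apply Lemma 4 to each such edge $e$ and the witnesses of its ends. Outcome (i) makes $e$ free. Otherwise we obtain a subgraph $Q_e$.

Let $i$ be an end of $e$ and let $j$ be a neighbor of $i$ in $Q_e$. Let $P$ be a tight good packing missing $j$, and apply Lemma 4 to $ij$, $X_i$ and $P$. We claim that outcomes (ii) and (iii) return $Q_e$.

Suppose they return $Q'\neq Q_e$. Then $X_i$ contains both $Q_e-i$ and $Q'-i$. By Fact 1, both subgraphs are squares and they share only the edge $ij$. Lemma 2 then gives gain $\gtrsim2w(e)$ in total or in one packing, a contradiction.

Hence, if $P$ does not contain $Q_e-j$, we obtain a tight packing missing $i$ and $j$. It does not contain $Q_e-i$, so applying the claim to the edge $e$ itself makes $e$ free. We repeat this while some $X_v$ or $X_f$ violates the last assertion of the lemma. Each repetition adds $O(\delta)$ to the error.

The remaining subgraphs $Q_e$ are the twisted ones. They contain no free edge by the last assertion, and they are edge-disjoint by the argument for the claim. In each $X_j$ we may put $j$ in place of the opposite vertex, or of any vertex of the triangle. This shows that the edge weights are nearly equal. ∎

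Edges that are neither free nor twisted are **light**. They weigh less than $\eta$. For a twisted square put $\kappa=-{\rm gain}(A)$ and $\mu=2\sigma-\kappa$. Then $\kappa,\mu\gtrsim0$ and ${\rm gain}(B)\approx\kappa-4\sigma$.

**Lemma 6.** *A packing $E$ that misses three vertices of a twisted square $Q=1234$ can be turned into $O(1)$ packings of total gain $\gtrsim{\rm gain}(E)+\kappa$, by the operations allowed in an opening.*

*Proof.* Suppose that $E$ covers $4$. Apply Lemma 1 to $E$ and to whichever of $X-azb$, $Y-sbz$ has odd vertices $1,3$. The latter has gain $\approx-2\sigma$.

If $4$ lies on the path thread, flip the arc $(1,4)$ and add two 3-edge paths. This gains $4\sigma$ and we are done. Otherwise flip the thread of $4$ and add $123$ to the piece with odd vertices. The other piece misses $V(Q)$ and replaces $E$.

If $E$ misses $V(Q)$, apply Lemma 1 to $E$ and $B$ and flip one path thread. Finish both pieces with paths of at least two edges in $Q$.

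Whenever a 2-edge path is added, the edges at its ends both come from $X$ or both from $Y$. By Fact 1 it therefore closes no balanced square. ∎

Let $\mathcal F_1$ consist of all balanced squares, except those on the vertex set of a balanced square that shares exactly one edge with a square of a twisted subgraph.

**Lemma 7.** *Every balanced square outside $\mathcal F_1$ can be opened with error $\approx0$.*

*Proof.* Apply Lemma 2. For a twisted square, ${\rm gain}(A)+w(Q)\gtrsim2\sigma$ pays for case (c).

For a twisted $K_4$, let $A$ be a witness minus its triangle, so ${\rm gain}(A)\approx-3\sigma$. Case (c) then loses $\sigma$, but it leaves a piece $E'$ that misses $1,2$ and does not contain $34$. If $E'$ misses a third vertex, add a triangle. Otherwise apply Lemma 1 to $E'$ and $A$. If $3$ and $4$ are on one thread, split it and add $3124$ to both pieces. If not, separate them and add a triangle to each piece. In all cases we gain $3\sigma$. ∎

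By Lemmas 3 and 7, **we may from now on assume that every $\mathcal F_1$-free packing we form has gain $\lesssim0$.** Lemma 1 is applied with $\mathcal F_1$.

A **twin** of a twisted square $1234$ is a further vertex $z$ for which $123z$ is balanced and $z1,z3$ are light, or symmetrically for the pair $2,4$. Then $w(z1)\approx w(z3)$. We call $123z$ and $143z$ its *twin squares*.

**Lemma 8.** *A square of $\mathcal F_1$ with a twisted edge lies in a twisted subgraph or is a twin square. If $1234$ is a twisted square and $123q$ is another balanced square, then $q1,q3$ are not free, and $1q3$ lies in no twisted square.*

*Proof.* If $q3$ were free, $X_{q3}$ would contain $214$. Replacing $14$ by $1q34$ would gain $2w(q3)$. If $1q3$ lay in a twisted square, $X_3$ would have more than two edges at $1$. So either $q$ is a twin, or $123q$ shares exactly one edge with a square of another twisted subgraph and is not in $\mathcal F_1$. ∎

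## 5 The structure of heavy squares

A square of $\mathcal F_1$ is **heavy** if it weighs at least $\theta$. It cannot have two opposite light edges. So a heavy square without twisted edges has the form $uvqp$, with $vq$ and $qp$ free.

Let $S$ be the component of the graph of free edges that contains $q$. If $u\notin S$, we call $u$ an **apex** of $S$ and $q$ the **head** of the square.

**Lemma 9.** *Some tight $\mathcal F_1$-free packing $X_S$ misses $S$ and all its apexes.*

*Proof.* We use one step repeatedly. Let $X$ be tight and miss a set $T$, and let $Y$ be tight and miss a vertex $a$. Let $\Theta$ be the thread through $a$. Since $X_{\Gamma\setminus\Theta}$ is a packing, $g(\Theta)\gtrsim0$. If $\Theta$ avoids $T$, then $X_\Theta$ is tight and misses $T+a$. The errors add up.

Suppose instead that a path $R$ with $w(R)\ge\eta$ joins $a$ to some $s\in T\cap\Theta$, with its interior in $T\setminus\Theta$. Split $\Theta$ at $a$ and $s$, and add $R$ to both pieces $X_F$. This gains $2w(R)$, which is a contradiction if $|R|\ge3$.

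*The set $S$.* Grow $T$ along a free edge $s_0a$, with $Y=X_{s_0a}$. If $\Theta$ meets $T$, there is such a path $R$ of free edges through $s_0$. The only remaining possibility is that $R=as_0s$ closes a square $as_0sz$, with $az\in X$ and $zs\in Y$. Then replace $az$ by $as_0sz$ in $X$ and $sz$ by $ss_0az$ in $Y$. This gains $2w(R)$. So we obtain a tight $X$ missing $S$.

*One apex.* Let $Q=uvqp$ be heavy with apex $u$. Take this $X$ and $Y=X_u$. We claim that the thread through $u$ avoids $v,q,p$. If not, cut it at the vertices of $Q$.

First consider an arc between two of $v,q,p$. Add the edge or the path $vqp$ between its ends, and delete the resulting square if it is in $\mathcal F_1$. By Lemma 8 such a square has no twisted edge, so those of its edges that leave $S$ are light. We obtain the following bounds.

- An arc $(v,q)$ has $g\lesssim w(P_{vq})+4\eta$. Here $P_{vq}$ is either the edge $vq$ or a path in $S$ whose interior lies on the arc. An arc $(p,q)$ is symmetric.
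- An arc $(v,p)$ has $g\lesssim2\eta$, in which case we put $P_{vp}=vqp$. Or it has $g\lesssim w(P_{vp})$, where $P_{vp}=vzp$ and $z\in S$ lies on the arc.

For each of the two arcs at $u$, we finish $X_F$ with a path $R$ listed below, which gives $g\lesssim-w(R)+4\eta$. The term $4\eta$ covers the case in which a 2-edge path closes a square, since that square has two opposite light edges. Up to symmetry, the cyclic orders of the thread are:

| order | the two paths $R$ |
|---|---|
| $u,v$ | $upqv$ twice |
| $u,q$ | $uvq$ and $upq$ |
| $u,v,q$ | $upq+P_{vq}$ and $uvq$ |
| $u,v,p$ | $up+P_{vp}$ and $uvqp$ |
| $u,v,q,p$ | $up+P_{pq}+P_{vq}$ and $uvqp$ |
| $u,v,p,q$, with $z$ on the arc $(v,p)$ | $upqv$ and $uv+P_{vp}+P_{pq}$ |
| $u,v,p,q$, with $g(v,p)\lesssim2\eta$ | $up+P_{pq}+qv$ and the heavier of $uvq$, $upq$ |

In every row the thread has $g\le-w(Q)+20\eta<-\eta$, a contradiction. So some tight packing $Y_Q$ misses $V(Q)$.

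*All apexes.* Add them one at a time, using $Y=Y_Q$. Any two vertices of a heavy square are joined in it by a path of weight at least $\theta/2$. If $\Theta$ meets $S$, such a path followed by free edges gives $R$ with $|R|\ge3$.

Otherwise suppose that $\Theta$ contains an earlier apex $u'$, with square $Q'=u'v'q'p'$. If $Q$ and $Q'$ share at most one vertex, join two such paths by free edges. If they share more, then up to symmetry $v=v'$, or $q=v'$ and $q'=v$. The edges of $Q$ and $Q'$ then split into $upqvu'$ and $uvq'p'u'$, or into $upqvp'u'$ and $uvqu'$. Take the heavier path as $R$. ∎

Adding a cycle to $X_S$ gives:

**(F)** *Every cycle that we form on $S$ and its apexes is a square of $\mathcal F_1$ or weighs $\lesssim0$.*

In particular all cycles of free edges are squares of $\mathcal F_1$, since a violation could be found in polynomial time.

Suppose that two squares on these vertices, each of weight at least $4\eta$, share an edge. They cannot span a $K_4$, since one of its triangles would contradict (F). If they share exactly one edge $e$, they span six vertices, since otherwise their sum splits into a pentagon and a triangle. The hexagon then gives
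$$w(Q)+w(Q')\lesssim2w(e).\tag{1}$$

A square in $S$ is **generating** if it has four free edges, or if it is heavy and has three. Group the generating squares into components under sharing an edge.

**Lemma 10.** *Every heavy square in $S$ without twisted edges lies in the edge set of one component. Each component is of one of two kinds.*

*A **book** is a balanced $K_{2,k}$ with poles $p,r$, in which some middle vertex has two free edges.*

*A **spine system** consists of a free edge $uv$ (the spine), free edges $ux$ and $vr$, and negative edges $xr$. Here $x$ and $r$ range over disjoint sets.*

*Proof.* Suppose that no two squares of a component share exactly one edge. Then adjacent squares share a 2-edge path. All these paths have the same ends, because neighbors of a square across its two different diagonals would share exactly one edge. This gives a book.

Now let $ux_1r_1v$ and $ux_2r_2v$ share exactly $uv$. Every generating square through $uv$ shares exactly this edge with one of them, or uses an edge $x_1r_2$ or $x_2r_1$. By (1) and Fact 1, its edge opposite $uv$ is negative.

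By (1) again, a neighbor of such a square $uxrv$ that avoids $uv$ must share a 2-edge path with it, say $uxr$. So the neighbor is $uxrm$, with $um$ and $mr$ free. But then $uvrm$ is a generating square through $uv$ whose opposite edge is free, a contradiction. The two sets are disjoint because free edges form no triangle.

Finally let $uvqp$ be heavy with $u\in S$ and $uv,up$ light. Take a free path from $u$ to the first of $v,q,p$ that it meets. By (F), this path is $umq$. Then $uvqm$ and $upqm$ are generating and share an edge. ∎

At an apex $u$, put $uv$ and $up$ in the same **class** if they lie on a heavy square $uvqp$ with apex $u$, and take the transitive closure. By (1), two such squares through $uv$ share $uvq$ or $vup$.

Hence each class has a common head $q$, and its edges span a balanced $K_{2,k}$ with poles $u,q$. The middle vertex $m$ with the largest $\alpha_m$ forms a heavy square with every other middle vertex. A path $vup$ within a class is called **banned**.

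**Lemma 11.** *If a witness contains a banned path $vup$ with head $q$, it contains $qv$ or $qp$.*

*Proof.* Suppose not. Apply Lemma 1 to $X_S$ and the witness minus $vup$. The thread from $v$ to $p$ has $g\gtrsim-w(vup)$. Cut it at $q$ and $m$, and finish each piece $X_F$ as follows.

If $m\in\{v,p\}$, use $vqp$ for an uncut thread. It closes no balanced square, by Fact 1 and because the witness is good. For a thread cut at $q$, use $vupq$ and $qvup$.

If $m\notin\{v,p\}$, finish an arc between two of $v,p,m$ by the 4-edge path through the third. Finish $(v,q)$ by $vumq$ and $(p,q)$ by $pumq$. An arc $(m,q)$ has $g\lesssim w(mq)$: either the piece contains $mq$, which we delete, or we add $muvq$.

In this second case the resulting bound on $-g$ exceeds $w(vup)$ by the following amounts:

| order | excess |
|---|---|
| $v,p$ | $2w(qm)$ |
| $v,q,p$ | $2w(umq)$ |
| $v,m,p$ | $w(uvqm)+2w(qp)$ |
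| $v,m,q,p$ | $w(upqm)$ |

The order $v,q,m,p$ is symmetric. In all cases the excess is at least $\theta-4\eta$, a contradiction. ∎

Let $K_S$ consist of the free edges of $S$, the light edges of its generating squares, and its banned paths, each banned path being used as a whole.

**Lemma 12.** *Every cycle of $K_S$ is a square of $\mathcal F_1$ or weighs less than $\eta$.*

*Proof.* The algorithm tests (F) on all cycles of length at most 36. Let $D$ be a shortest counterexample, so $|D|>36$.

Suppose a free path of at most three edges meets $D$ only in its ends, and these are at distance at least 4 on $D$. It splits $D$ into two shorter cycles of length at least 5, and one of them is a counterexample. Hence vertices of $D$ joined by a free walk of length at most 3 are within distance 9 on $D$.

Replace each light edge or banned path of $D$ by the free path that completes its square. This gives a closed free walk. Map each of its vertices to itself if it is on $D$, and otherwise to a free neighbor on $D$. Each step moves the image by at most 9, and the image of the walk winds once around $D$. But all free cycles are squares, and their images do not wind. This is a contradiction. ∎

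It remains to treat twins. Consider twisted subgraphs with $\sigma\ge\theta/5$, since the others have no heavy squares or heavy twin squares. A twin is **high** if its twin squares weigh at least $\kappa+\theta$. The squares of any other twin can be opened with error $O(\theta)$ by Lemma 6.

**Lemma 13.** *Let $Q$ be such a twisted square.*

*(a) For each high twin $z$, some $\mathcal F_1$-free packing of gain $\gtrsim-\kappa$ misses $V(Q)+z$.*

*(b) Every witness has at least two edges of $Q$, or it has none and also no edge joining $Q$ to a twin.*

*Proof.* Let a witness have $j$ edges of $Q$. Remove them, and apply Lemma 1 to $A$ and the remainder. Then $g(\Gamma)\approx\kappa-j\sigma$. Cut the threads at $V(Q)$.

- A closed thread with at most one vertex of $Q$ has $g\lesssim0$, by Lemma 6.
- An arc between adjacent vertices has $g\lesssim-\mu-\sigma$, as we can add a 3-edge path. Such an arc exists if $j$ is odd.
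- An arc between opposite vertices has $g\lesssim-\mu$, unless its piece joins them through a twin. In that case $g\lesssim2\eta$, by Lemma 6.

(a) Take the witness $X_z$, with $z$ adjacent to $1,3$, and cut at $z$ as well. Suppose the thread of $z$ meets $Q$. Finishing its two arcs at $z$ by paths such as $z321$ or $z1432$ bounds their sum by $-2\mu-2w(z1)\lesssim-\mu-\theta$. Each of them that ends at $2$ or $4$ lowers the bound by a further $\sigma$. Hence
$$j\sigma\ge2\sigma+\sigma[j\text{ odd}]+\theta-10\eta,$$
which is impossible for $j\le3$.

So the thread avoids $Q$. Flipping it in $X_z$ changes no edge at $V(Q)$ and leaves an $\mathcal F_1$-free packing, so it has $g\gtrsim0$. Flipping it in $A$ proves (a).

(b) The bounds exclude $j=1$. For $j=0$, no arc or thread can have $g\lesssim-\mu$, since this would give $2\sigma\le10\eta$. Two arcs through twins on one thread would form a balanced square of the witness. So each thread contains at most one vertex of $Q$. If the witness had a twin edge $z1$, replacing it by $z321$ in the piece of that thread would show $g\lesssim-\mu$. ∎

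Call a heavy square **based** if it has no twisted edge or belongs to a high twin. By Lemmas 9 and 13, each based square $Q''$ is missed by a packing $A''$ with ${\rm gain}(A'')+w(Q'')\gtrsim\theta$.

A high twin is **kept** if its two edges lie on no based square other than its own two. Otherwise, by Lemma 8, each of its squares shares exactly one light edge with a based square. Lemma 2 then opens it with error $O(\eta)$. So *the squares of all twins that are not kept can be opened within $\mathcal F_1$ with error $O(\theta)$.*

## 6 Gadgets

In each spine system, replace each negative edge by two opposite directed copies, and direct the edges $ux$ and $vr$ away from the spine. At each vertex $x$ or $r$, its incoming edges form a further class. The spine itself becomes an ordinary edge.

The **units** are the following:

- the books;
- the twisted $K_4$'s with $\sigma\ge\theta/5$;
- the twisted squares with $\sigma\ge\theta/5$, together with the edges to their kept twins. A vertex that is a twin for both diagonals counts as two vertices of the unit.

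Units are edge-disjoint and contain no class edge. At each vertex the classes are disjoint.

A **configuration** is an edge set in which all degrees are even and which satisfies three conditions. It has at most one edge in each class, a forest in each book, and a square-free 2-matching in each twisted unit.

The classes of a spine system exclude every cycle through $u$ or $v$ inside it. So by Section 5, *the only heavy squares in a configuration belong to twins that are not kept.*

**Lemma 14.** *Every good packing can be turned into a configuration at a loss of $O(n\eta)$. For a witness this increases no degree.*

*Proof.* Delete the cycles that lie in some $K_S$, using Lemma 12. Then process each $S$ in turn, keeping its part in $K_S$ a forest.

Consider a banned path $vup$ with head $q$, and remove it from the forest. If a path $L$ of the forest joins $q$ to $v$, replace $L$ by $qp$, and act symmetrically for $p$. This loses at most $2\eta$, by balance if $|L|=1$ and by Lemma 12 otherwise. If there is no such path, add $vqp$.

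In a witness, $q$ initially lies on the same path as $u$, by Lemma 11. So the second alternative occurs only after $q$ has been vacated, and no degree exceeds its original value.

Finally, in each spine system replace a $u$–$v$ path other than the spine by the spine. This loses at most $\eta$, by balance or by Lemma 12. Direct the negative edges of each tree away from its edge to $u$ or $v$, or away from any root if it has none. ∎

**Lemma 15.** *If some good packing has gain $\Delta\ge n^{C'}\eta$, with $C'$ a large constant, we can compute a configuration of gain at least $\Delta/n^{O(1)}$.*

*Proof.* We build a matching system. Each vertex has an equation forcing even degree, and each class passes through a node of capacity one. A unit is replaced by one bit per vertex, which is the parity of its degree in the unit. Each set bit sends one unit of flow into a gadget. The sink of the gadget absorbs flow in pairs.

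*A book.* Let $\alpha_p\ge\alpha_r$. In a forest, every odd middle vertex has one edge and at most one middle vertex has two. It never pays to join more than one odd middle vertex to $r$.

Give each middle vertex $x$ a slot of capacity one leading to the sink, and add a hub of capacity one. The arcs and their weights are:

| arc | weight |
|---|---|
| $p\to$ sink | $0$ |
| $x\to$ slot $x$ | $\alpha_x+\alpha_p$ |
| $r\to$ hub | $\alpha_r+\alpha_p$ |
| sink $\to$ hub | $2\alpha_r$ |
| hub $\to$ slot $x$ | $2\alpha_x$ |
| hub $\to$ sink | $-2\alpha_p$ |

Flow from the hub to a slot selects the middle vertex with two edges. Flow from the hub to the sink moves an odd middle vertex to $r$. If only $p,r$ are odd, the latter is no better than using the middle vertex with two free edges.

When no bit is set, the flow can still earn $\pi=\max(0,\,2\alpha_r+2\max_x\alpha_x)$. So we subtract $\pi$ and refund it for the first pair absorbed. For every choice of bits, the optimum now equals the weight of the best forest.

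*A twisted $K_4$.* With $0$, $2$ or $4$ odd vertices the best weights are $\approx3\sigma$, $3\sigma$, $2\sigma$. We use the constant $3\sigma$ and charge $\sigma$ for the second pair absorbed.

*A twisted square.* The bits of $1$, $3$ and their twins enter a node $N_1$. The other bits enter a node $N_2$. The bit of a twin carries the weight of its edges. Two unit arcs, of weights $\sigma$ and $-\sigma$, lead from $N_1$ to the sink, and an arc of capacity two leads from $N_2$ to the sink.

Let $h$ be the largest weight of a hexagon in the unit, truncated to $[0,2\sigma]$. Put $h=0$ if there is none. Add the constant $h$, and pay $2\sigma-h$ for the first pair absorbed.

Apart from twin edges, the optimum is $h$ if no bit is set, $3\sigma$ if $N_1$ receives an odd number of bits, and $2\sigma$ otherwise. Each feasible choice of bits is realized with weight $\gtrsim$ this value: attach the twins to distinct vertices, and use a hexagon or nothing, a 3-edge path, or two edges of the square.

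We solve this system and realize its optimum as a configuration. It remains to bound the gain.

For the analysis, let each node $N_i$ also swallow flow in pairs, and call a swallowed pair a *fault*. In this relaxed system every configuration has value at least its weight minus $O(n\eta)$, with polynomially many faults. By Lemmas 13(b) and 14 the witnesses need no faults. The witness of $3$ contains $214$, so it sends no flow to $N_1$.

Take a solution with a fault at $N_1$, and compare it with this witness. At every other equation, pair the units of their difference with opposite signs. This splits the difference into closed walks and walks with both ends at $N_1$. More flow enters $N_1$ than leaves it, so some walk joins two entering units. Move this walk to the witness, and pass the two units on to the sink there.

The total value does not decrease, and one fault disappears. The node $N_2$ is symmetric. Starting from the packing of gain $\Delta$, we end with polynomially many faultless solutions of total gain at least $\Delta-n^{O(1)}\eta$. ∎

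## 7 Extracting a heavy packing

The **excess** of a configuration is $\sum_v\max(0,d(v)-2)$. Suppose that a configuration $Z$ has $d_Z(v)\ge4$. Let $X$ be the configuration obtained from $X_v$. It has no excess and misses $v$.

We split the difference between $Z$ and $X$ into links. An edge outside the units that lies in exactly one of them is a link. In a twisted unit we use Lemma 1.

In a book we use alternating trails. At each middle vertex that has one edge only in $Z$ and one only in $X$, pair these two. Only one square can still be formed, through the middle vertices that have both edges in $Z$ or in $X$. Disable it by pairing two adjacent edges, one only in $Z$ and one only in $X$. If there are none, use Step 0 of the Appendix. Every flip then leaves two forests.

At each vertex other than $v$, pair the ends of links. First pair opposite ends in the same class, then other opposite ends, and then the rest. Flip one resulting chain from $v$ back to $v$.

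Both pieces are configurations, and their total weight is unchanged. At every other vertex the two new degrees lie between the old ones and have the same sum. At $v$ they are $d_Z(v)-2$ and $2$. So the total excess drops by at least 2.

Repeating this with fresh witnesses turns the configuration of Lemma 15 into polynomially many configurations without excess. For $C$ large, one of them has gain at least $\Delta/n^{O(1)}$.

Delete from it the 2-cycles formed by copies of negative edges, and the squares of $\mathcal F_1$ that are not heavy. This loses at most $n\theta$. The remaining squares of $\mathcal F_1$ belong to twins that are not kept.

Lemma 3 removes them, and gives an $\mathcal F_1$-free packing of gain at least $\eta/2$ if $C$ is large enough. Lemmas 3 and 7 then give a good packing of gain above $\delta$. This proves Theorem 2. ∎

## Appendix: Algorithm for 2-coloring (proof of Lemma 1)

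Call the edges of $X\setminus Y$ red, those of $Y\setminus X$ blue, and those of $X\cap Y$ double. A **corner** is a red edge and a blue edge that meet at a vertex.

We prescribe some corners and extend them, at each vertex, to a maximum matching between red and blue edges. The resulting alternating trails are the links, and closed trails are empty links. Exchanging the colors on any set of trails gives two 2-matchings with the required degrees and weights. Double edges have both colors.

A square containing a prescribed corner is **disabled**: it is never monochromatic. A monochromatic square is **repairable** if a switch replaces one of its edges and an edge of the same color in another component.

**Step 0.** Take a maximal vertex-disjoint collection of squares $xqpu\in\mathcal F$ with $xq,pu$ double, $qp$ red and $xu$ blue. Replace the edges of each by two paths $xmp$ and $um'q$ through new vertices, blue at $x,u$ and red at $p,q$. An edge at an old vertex $i$ gets weight $\alpha_i$.

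After recoloring, each color has new edges at two adjacent vertices of the square. Give it the 3-edge path of the square that has these two vertices in the middle. Degrees and weights are as required, and no square passes through these vertices.

Call the squares of $\mathcal F$ in $X\cup Y$ that avoid these vertices **alive**. Each has a corner.

Each of Steps 1–3 is repeated as long as it applies. It selects a subgraph $I$ and prescribes corners in it, so that every monochromatic alive square with an edge in $I$ is repairable within $I$. These squares then cease to be alive.

**Step 1.** Two alive squares span a $K_4$, which we take as $I$. Each vertex has an edge of each color in $I$, so $X$ and $Y$ contain complementary paths $1234$ and $3142$. Prescribe $\{12,14\}$, $\{23,24\}$ and $\{34,13\}$, which disables all three squares.

Any other monochromatic square with an edge in $I$ contains exactly two vertices of $I$. The other two are joined in the same color, so the square is repairable.

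**Step 2.** Two alive squares share a 2-edge path. Let $I$ be their union, a balanced $K_{2,3}$ with poles $p,r$. Each pole has an edge of each color in $I$, so a monochromatic square through exactly one pole is repairable. One that contains the edge $pr$ is excluded by Step 1. It remains to exclude those in which the poles are opposite.

If the two edges at some middle vertex form a corner, prescribe it. A monochromatic square through both poles would then contain this vertex but only one of its edges, which is impossible.

Otherwise, up to symmetry, $X$ contains a square $pqrz\notin\mathcal F$ of $I$, and the third path $psr$ is blue. We may name the vertices so that $pq$ and $rz$ are red. Prescribe $\{ps,pq\}$ and $\{rs,rz\}$. A monochromatic square with opposite poles is then $pqrz$ or a square of $Y$, so it is not in $\mathcal F$.

From now on, alive squares share at most one edge.

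**Step 3.** An alive square $I$ has a double edge, or two red and two blue edges. Prescribe all its corners.

Suppose that a monochromatic square shares the edge $e$ with $I$. The two edges of $I$ adjacent to $e$ lack its color. If the opposite edge lacked it too, these three edges would have had one original color, contrary to the choice of $I$. So the square is repairable.

**Step 4.** Each alive square now consists of a *chord* of one color and a 3-edge *segment* of the other. It has a corner at each end of its chord. A chord of two squares is a *diameter*. A chord $a$ is a *child* of a chord $c$ at $p$, and $c$ is its *parent* there, if a segment of $c$ starts at $p$ with $a$.

Since alive squares share no 2-edge path, the following hold.

- Two corners at a vertex share an edge only if they belong to a parent and its child, or to the two squares of a diameter.
- A chord has at most one parent and at most one child at each end. A diameter has no parent, and no two diameters meet.
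- No chord $pr$ has a child at $p$ and a parent at $r$. Their segments would be $pdd'q$ and $rpdd'$.

We choose an end for each chord so that no parent and child both choose their common vertex. Repeatedly remove a chord with an end at which it has no remaining parent or child, and choose that end. By the last property, every chord that is left has exactly one relative at each end. These chords form cycles. Orient the cycles and choose the forward ends.

For each chord that is not a diameter, prescribe its corner at the chosen end. Complete the matchings at all vertices not chosen by a diameter. This disables one square of each diameter, and we disable the other at its chosen end.

**Repairs.** After recoloring, every monochromatic square of $\mathcal F$ is repairable within some $I$. The subgraphs $I$ are edge-disjoint. In each of them, at most two components of one color have edges, and one switch merges these into a component that is not a square. So the repairs do not interfere with each other and create no square.

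Finally, if both colors have a square on the same vertex set, no edge of $X\cup Y$ leaves this set. Then $X$ and $Y$ have squares on it too. ∎
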